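# Converse Bounds on the Number of Quantization Levels in the Information Bottleneck for Binary Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the information bottleneck (IB) problem in which an equiprobable binary label $Y$ is observed in Gaussian noise at signal-to-noise ratio (SNR) $\beta^2$, and the observation $X$ is compressed to $R$ nats. The analytic schemes of Song et al. use two levels, $\lceil e^R\rceil$ levels, or a continuum of outputs. We ask how many levels optimality requires, and how far a scheme with $L$ levels can be improved. At every fixed rate $R>0$, exact optimality requires $\Theta(\beta^{-2})$ levels as $\beta\to0$. At every fixed SNR, it requires between $\Omega(e^{4R/3})$ and $O(e^{2R})$ levels as $R\to\infty$. At fixed SNR, as $R\to\infty$ with $Re^R\ll L\ll e^{4R/3}$, the best randomized $L$-level encoder falls short of the optimal relevance by
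$$\exp\!\big(-(4N_\beta+o(1))L^2e^{-2R}\big),\qquad N_\beta=\beta^2e^{4I(X;Y)-2\beta^2}.$$

## I. Introduction

### A. IB for Gaussian mixtures and its quantization schemes

The IB problem [2] asks for a representation $T$ of an observation $X$ that maximizes the relevance $I(Y;T)$ subject to $I(X;T)\le R$. It describes remote source coding under logarithmic loss and communication through an oblivious relay; see the survey [3].

Song, Wan, Liao, Xu, Caire and Shamai [1] treat binary phase shift keying (BPSK) in additive white Gaussian noise. They give three analytic schemes and compare them numerically with the Blahut–Arimoto (BA) algorithm. Two of the schemes, and the BA algorithm itself, require the number of output levels to be chosen in advance. We study the limits that this choice imposes on any encoder.

### B. Alphabet size in IB and in related problems

For a finite observation alphabet $\mathcal X$, $|\mathcal X|+1$ levels suffice and may be necessary [4]. Two levels suffice when the observation is binary [5]. Neither result applies to a continuous observation. Hirche and Winter [6] bound, in terms of the label alphabet, the number of levels that suffices for approximate optimality. Discreteness of optimal reproductions is a classical phenomenon in rate–distortion theory [7].

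The closest quantitative results concern the capacity of the Gaussian channel with peak amplitude $A$. Dytso et al. [8] bounded the support of the optimal input by $O(A^2)$. Abbott and Machta [9] gave a heuristic derivation of the order $A^{4/3}$. Firdaus, Barletta and Dytso [10] proved a lower bound of that order, and exact asymptotics are now known; see Li [11] and the references there. Barletta and Dytso [12], using [13], showed that $\Theta(A\sqrt{\ln A})$ points are needed for a polynomially small gap to capacity. Their bounds for exponentially small gaps do not match.

The IB problem has a different optimality condition. It involves a kernel that is not a convolution and a prescribed density that vanishes at the boundary. To our knowledge, no growth rate beyond the elementary bound $L\ge e^R$ has been published for the problem of [1].

### C. Main contributions

- **Low SNR.** At each fixed $R>0$, the optimal representation has $\Theta(\beta^{-2})$ levels as $\beta\to0$. Hence no rule that chooses the number of levels from the rate alone is optimal at all SNRs, even below one bit.
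- **High rate.** At each fixed SNR and large $R$, the optimal representation has at least $ce^{4R/3}$ and at most $Ce^{2R}$ levels, and its entropy is at least $(4/3-o(1))R$. We do not close the gap between the two exponents.
- **The loss with $L$ levels.** At each fixed SNR, for $R\to\infty$ and $Re^R\ll L\ll e^{4R/3}$, we determine the logarithm of the smallest possible loss, including its leading constant.

### D. Notations and organization of the paper

Logarithms are natural. We write $d(p\|q)$ for the binary divergence, $\ell(p)=\ln\frac p{1-p}$, and $B_\delta=[\delta,1-\delta]$. A density is identified with the measure it defines. The notation $a\ll b$ means $a/b\to0$.

Positive constants $c,C$ may change from line to line and depend only on the parameters declared fixed. Estimates involving them are asserted for all sufficiently large values of the multiplier $\lambda$.

Section II gives the model and preliminaries. Section III counts the levels of the optimal representation, and Section IV treats encoders with fewer levels. Section V concludes. The proofs are in the appendices.

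## II. System Model and Preliminary Results

### A. Formulation of the IB problem

Let $Y$ be uniform on $\{\pm1\}$ and $X|Y\sim\mathcal N(\beta Y,1)$ with $\beta>0$. Over Markov chains $Y\to X\to T$, define
$$I^\star(R)=\sup\{I(Y;T):I(X;T)\le R\}.\tag{1}$$
Let $I^\star_L(R)$ be the same supremum over randomized encoders with at most $L$ output values. Let $L^\star(R,\beta)$ be the least number of values of a $T$ that attains (1).

Put $U=\mathbb P(Y=1|X)=(1+e^{-2\beta X})^{-1}$ and $V=\mathbb P(Y=1|T)$. The density of $U$ is
$$w(p)=\frac{e^{-\beta^2/2}}{4\beta\sqrt{2\pi}}\,(p(1-p))^{-3/2}\exp\Big(-\frac{\ell(p)^2}{8\beta^2}\Big).\tag{2}$$
We also set
$$N_\beta=\beta^2e^{4I(X;Y)-2\beta^2}.\tag{3}$$

### B. Lagrangian form

Since $I(X;Y)-I(Y;T)=\mathbb E\,d(U\|V)$, problem (1) is a rate–distortion problem for $U$ [14]. For $\lambda>0$ and a signed measure $\nu$ on $[0,1]$, let
$$k(p,q)=\lambda\binom{\lambda}{\lambda p}q^{\lambda p}(1-q)^{\lambda(1-p)}=k(p,p)\,e^{-\lambda d(p\|q)},\qquad \mathcal K\nu(p)=\int k(p,q)\,\nu(dq).\tag{4}$$
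The binomial coefficient is defined through the Gamma function. For a probability measure $\mu$, let
$$J_\lambda(\mu)=-\mathbb E\ln\int e^{-\lambda d(U\|q)}\mu(dq),\qquad \Phi_\lambda(\mu)=\int_0^1 w\ln\frac{w}{\mathcal K\mu}\,dp.\tag{5}$$
These two functionals differ by a term that does not depend on $\mu$.

The Gibbs variational inequality gives $I(U;V)+\lambda\mathbb E\,d(U\|V)\ge J_\lambda(P_V)$. Therefore every $T$ with $I(X;T)\le R$ satisfies
$$\lambda\big(I(X;Y)-I(Y;T)\big)\ge J_\lambda(P_V)-R.\tag{6}$$

Conversely, let $T_\mu$ have conditional law $k(U,q)\mu(dq)/\mathcal K\mu(U)$. Its distortion is $\mathbb E\,d(U\|T_\mu)=\partial_\lambda J_\lambda(\mu)$, and
$$I(X;T_\mu)\le \mathbb E\,D(P_{T_\mu|U}\|\mu)=J_\lambda(\mu)-\lambda\,\partial_\lambda J_\lambda(\mu)=:r_\lambda(\mu).$$
The conditional mean minimizes the expected divergence. So if $r_\lambda(\mu)=R$, then $T_\mu$ is feasible and
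$$\lambda\big(I(X;Y)-I(Y;T_\mu)\big)\le J_\lambda(\mu)-R.\tag{7}$$

The next proposition adapts standard facts on mixture likelihoods [15] and high-resolution coding [16] to our model.

**Proposition 1 (The optimal representation).** *Fix $\beta>0$.*

*(i) $J_\lambda$ has a unique minimizer $\mu_\lambda$. It is symmetric about $1/2$, finitely supported in $(0,1)$, and weakly continuous in $\lambda$. With $Z=\mathcal K\mu_\lambda$,*
$$\Psi(q):=\int_0^1k(p,q)\frac{w(p)}{Z(p)}\,dp\le1,\quad\text{with equality on }\operatorname{supp}\mu_\lambda.\tag{8}$$

*(ii) As $\lambda\to\infty$, $\Phi_\lambda(\mu_\lambda)\to0$ and $r_\lambda(\mu_\lambda)=\frac12\ln(N_\beta\lambda)+o(1)$.*

*(iii) Every $R>0$ equals $r_\lambda(\mu_\lambda)$ for some $\lambda$. For any such $\lambda$, the encoder $T_{\mu_\lambda}$ is optimal and attains equality in (6), and every optimal $T$ has $P_V=\mu_\lambda$. In particular, $L^\star(R,\beta)=|\operatorname{supp}\mu_\lambda|$.*

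*Proof.* See Appendix B.

With $F(u)=u-1-\ln u\ge0$, the definitions give
$$J_\lambda(\mu)-J_\lambda(\mu_\lambda)=\int_0^1wF\Big(\frac{\mathcal K\mu}{Z}\Big)dp+\int(1-\Psi)\,d\mu.\tag{9}$$

### C. State-of-the-art analytic schemes

The first scheme of [1] passes the sign of $X$ through a binary symmetric channel. The second is a deterministic quantizer with $\lceil e^R\rceil$ cells and output entropy $R$. The third adds Gaussian noise to $\tanh(\beta X)$. The unified scheme of [1] takes the best of the three.

## III. Number of Levels of the Optimal Representation

### A. An upper bound via zero counting

Every atom of $\mu_\lambda$ is a zero of $1-\Psi$. As in [8] and [17], we count these zeros by complex analysis.

**Proposition 2 (Upper bound).** *Fix $\beta_0$ and let $\beta\le\beta_0$. For large $\lambda$, every atom $q$ of $\mu_\lambda$ satisfies $|\ell(q)|\le\frac32\ln\lambda$. For $x\le1/2$, at most $C\lambda\sqrt x$ atoms lie in $(0,x]$. In particular, $|\operatorname{supp}\mu_\lambda|\le C\lambda$.*

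*Proof.* See Appendix C.

### B. A matching lower bound at low SNR

At a fixed rate and low SNR, $\lambda$ is of order $\beta^{-2}$. We construct a probability density $m$ for which $\mathcal Km$ is exponentially close to $w$. The optimal measure must do at least as well, and a discrete measure can do so only if its atoms near $1/2$ are $O(1/\lambda)$ apart.

**Proposition 3 (Low SNR).** *Fix $1<t_1<t_2$. Let $\beta\to0$ with $\lambda\beta^2\in[t_1,t_2]$. Then $\Phi_\lambda(\mu_\lambda)\le e^{-c\lambda}$ and $|\operatorname{supp}\mu_\lambda|\ge c\lambda$.*

*Proof.* See Appendix D.

### C. A lower bound at high rate

At fixed SNR we use a local argument. We show that $Z$ is very close to $w$ away from the endpoints, and then deduce that the atoms are dense. Passing from local flatness to local counts is also the plan followed in [10] for channel capacity. Our flatness estimate comes from testing (8) against a Beta-shaped weight of degree about $\lambda^{1/3}$.

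**Proposition 4 (Local structure at high rate).** *Fix $\beta>0$ and $\delta\in(0,1/4)$. For large $\lambda$:*

*(i) $|Z-w|\le e^{-c\lambda^{1/3}}$ and $1-\Psi\le e^{-c\lambda^{1/3}}$ on $B_\delta$.*

*(ii) $|\mu_\lambda(I)-\int_Iw|\le C\lambda^{-2/3}$ for every interval $I\subset B_\delta$ of length at most $\lambda^{-1/2}$.*

*Proof.* See Appendix E.

### D. The combined result

**Theorem 1 (Levels needed for exact optimality).**

*(i) Fix $R>0$. For all sufficiently small $\beta$,*
$$c\,\beta^{-2}\le L^\star(R,\beta)\le C\beta^{-2}.$$

*(ii) Fix $\beta>0$. For all sufficiently large $R$,*
$$c\,e^{4R/3}\le L^\star(R,\beta)\le Ce^{2R},$$
*and every optimal $T$ has $H(T)\ge(4/3-o(1))R$.*

*Proof.* (i) Choose $1<t_1<e^{2R}<t_2$. We have $N_\beta\sim\beta^2$ as $\beta\to0$. Proposition 3 and Lemma 2 of Appendix A give $r_\lambda(\mu_\lambda)\to\frac12\ln t_i$ at $\lambda=t_i/\beta^2$. By continuity, $r_\lambda(\mu_\lambda)=R$ for some $\lambda$ between these two values. Now apply Propositions 1–3.

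(ii) Take $\lambda$ as in Proposition 1(iii). Since $R\le J_\lambda(\mu_\lambda)\le\lambda I(X;Y)$, we have $\lambda\to\infty$, and hence $\lambda\sim e^{2R}/N_\beta$. Proposition 2 gives the upper bound.

By Proposition 4(ii), each atom in $B_\delta$ has mass at most $C\lambda^{-2/3}$, and $\mu_\lambda(B_\delta)=\int_{B_\delta}w+O(\lambda^{-1/6})$. This gives the lower bound. It also gives $H(T)\ge H(V)\ge\mu_\lambda(B_\delta)(\frac23\ln\lambda-C)$. Let $R\to\infty$ and then $\delta\to0$. ∎

**Remark 1 (Consequences for the schemes of [1]).** The posterior of the soft quantizer is a continuous function of an output with positive density on $\mathbb R$. It is therefore either constant or not finitely valued, so this scheme is never optimal for $R>0$. By Theorem 1, the unified scheme is strictly suboptimal at each fixed $R>0$ once the SNR is small, and at each fixed SNR once $R$ is large. These statements concern exact optimality and are compatible with the small numerical gaps reported in [1].

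## IV. Extension to Encoders with a Prescribed Number of Levels

In this section $\beta$ is fixed, $R\to\infty$, and the integer $L=L(R)$ satisfies
$$Re^R\ll L\ll e^{4R/3}.\tag{10}$$
We put $\Lambda=N_\beta L^2e^{-2R}$.

### A. A converse via a separating polynomial

The $L$ posteriors of an encoder leave a gap on which $\mu_\lambda$ has mass. A polynomial of degree about $2L$ detects this gap.

**Proposition 5 (Converse).** *Under (10), $I^\star(R)-I_L^\star(R)\ge e^{-(4+o(1))\Lambda}$.*

*Proof.* See Appendix F.

### B. An achievable scheme via Gauss quadrature

We reduce the support of $\mu_\lambda$ by moment matching, as is done for Gaussian mixtures in [13]. Proposition 4 makes the resulting loss quadratic in the main quadrature error, which is why the constants match.

**Proposition 6 (Achievability).** *Under (10), $I^\star(R)-I_L^\star(R)\le e^{-(4-o(1))\Lambda}$.*

*Proof.* See Appendix G.

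Together, the two propositions give the following theorem.

**Theorem 2 (Exact exponent of the loss with $L$ levels).** *Fix $\beta>0$, and let $R\to\infty$ with $Re^R\ll L\ll e^{4R/3}$. Then*
$$\ln\frac1{I^\star(R)-I^\star_L(R)}=(4+o(1))\,\beta^2e^{4I(X;Y)-2\beta^2}\,L^2e^{-2R}.$$

**Remark 2 (Levels needed for a given accuracy).** Fix $\beta$, and let $R\to\infty$ with $R^2\ll\ln(1/\varepsilon)\ll e^{2R/3}$. By monotonicity in $L$, the least number of levels that comes within $\varepsilon$ of $I^\star(R)$ is
$$(1+o(1))\,e^R\sqrt{\frac{\ln(1/\varepsilon)}{4N_\beta}}.$$
The lower bound applies in particular to the output alphabet of the BA algorithm, however many iterations are run.

## V. Conclusion

For the binary Gaussian mixture, exact optimality requires $\Theta(1/\mathrm{SNR})$ levels at fixed rate and low SNR. At fixed SNR and high rate it requires $\Omega(e^{4R/3})$ levels, and in the range (10) the loss of the best $L$-level encoder has an explicit exponent. Whether $L^\star(R,\beta)=e^{(4/3+o(1))R}$ remains open, as does the size of the loss when $L$ is a constant multiple of $e^R$.

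## Appendix A: Auxiliary Lemmas

Symbols introduced inside a proof are local to it. We use three classical facts.

- **(F1)** A trigonometric polynomial $t$ of degree $j$ satisfies $\|t'\|\le j\|t\|$ in both the supremum norm and the $L^1$ norm [18].
- **(F2)** Let $f$ be analytic and bounded by $M$ inside the ellipse with foci $\alpha<\alpha'$ and focal distance sum $(\alpha'-\alpha)\cosh y$. Then its $j$th Chebyshev coefficient on $[\alpha,\alpha']$ is at most $2Me^{-jy}$ in modulus [18].
- **(F3)** For a bounded interval $I$ and $\Omega>0$, Selberg's functions $S^\pm$ are continuous, satisfy $S^-\le\mathbf 1_I\le S^+$ and $\|S^\pm-\mathbf 1_I\|_1=2\pi/\Omega$, and have angular frequencies in $[-\Omega,\Omega]$ [19].

**Lemma 1 (The kernel).** *Let $\lambda\ge1$.*

*(a) $(1+1/\lambda)k(p,\cdot)$ is the density of $Q_p\sim\mathrm{Beta}(\lambda p+1,\lambda(1-p)+1)$, and $\mathbb E(Q_p-p)^2\le C(p(1-p)/\lambda+\lambda^{-2})$.*

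*(b) $k\le\lambda$, and $1-q^\lambda-(1-q)^\lambda\le\int_0^1k(p,q)\,dp\le1$.*

*(c) $\ln k(p,p)=\frac12\ln\frac{\lambda}{2\pi p(1-p)}+O\big(\frac1{\lambda p(1-p)}\big)$. For fixed $\delta$ and $p\in B_\delta$, we have $k(p,q)\le C\sqrt\lambda\,e^{-2\lambda(p-q)^2}$. If also $q\in B_\delta$, then $k(p,q)\ge c\sqrt\lambda\,e^{-C\lambda(p-q)^2}$.*

*(d) $|k(p+iy,q)|\le k(p,q)\exp\frac{\lambda y^2}{2p(1-p)}$.*

*(e) If $g\ge0$ and $\int k(p,q)g(p)\,dp\le1$ for all $q$, then $\int_{|p-q|\ge u}k(p,q)g(p)\,dp\le2e^{-2\lambda u^2}$. This applies to $g=1$ and to $g=w/Z$.*

*Proof.* Part (a) follows from the Beta integral. Part (c) follows from Stirling's formula and $2(p-q)^2\le d(p\|q)\le(p-q)^2/(q(1-q))$.

For (b), let $G_s=\mathbb P(\mathrm{Beta}(s,\lambda+1-s)\le q)$, which decreases in $s$. Integration by parts gives $k(s/\lambda,q)=\lambda(G_s-G_{s+1})$. Hence $\int k\,dp=\int_0^1G_s\,ds-\int_\lambda^{\lambda+1}G_s\,ds$. This lies between $G_1-G_\lambda=1-(1-q)^\lambda-q^\lambda$ and $1$.

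For (d), use $|\Gamma(x+1)/\Gamma(x+1+iv)|^2=\prod_{j\ge1}(1+v^2/(x+j)^2)\le e^{v^2/x}$.

For (e), if $p\le q-u$ then $d(p\|q)-d(p\|q-u)\ge d(q-u\|q)\ge2u^2$. Thus $k(p,q)\le e^{-2\lambda u^2}k(p,q-u)$. The other tail is symmetric. ∎

**Lemma 2 (Rate and multiplier).** *Let $\lambda\to\infty$ with $\beta$ bounded, where $\beta$ and $\mu$ may vary with $\lambda$. If $\Phi_\lambda(\mu)\to0$, then $r_\lambda(\mu)=\frac12\ln(N_\beta\lambda)+o(1)$.*

*Proof.* By (4), $J_\lambda=\mathbb E\ln k(U,U)+h(U)+\Phi_\lambda$, where $h$ denotes differential entropy. A change of variables gives
$$h(U)-\tfrac12\mathbb E\ln(U(1-U))=h(X)+\ln\beta-\mathbb E\ln\cosh\beta X.$$
Also $h(X)=\frac12\ln(2\pi e)+I(X;Y)$ and $\mathbb E\ln\cosh\beta X=\beta^2-I(X;Y)$. The quantity $\mathbb E[1/(U(1-U))]=4\,\mathbb E\cosh^2\beta X$ is bounded. So Lemma 1(c) yields
$$J_\lambda(\mu)=\tfrac12\ln(eN_\beta\lambda)+\Phi_\lambda(\mu)+O(1/\lambda).$$
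By Lemma 1(b), $\Phi_\lambda\ge0$ for every measure and every $\lambda\ge1$. Since $J_\lambda(\mu)$ is concave in $\lambda$, for each fixed $u>0$,
$$\tfrac12\ln u+o(1)\le J_{u\lambda}(\mu)-J_\lambda(\mu)\le(u-1)\lambda\,\partial_\lambda J_\lambda(\mu).$$
Letting $u\to1$ from both sides gives $\lambda\,\partial_\lambda J_\lambda(\mu)\to\frac12$. ∎

**Lemma 3 (Removing the kernel).** *Fix $\delta$. Let $p_0\in B_\delta$ and $1\le\Omega\le\delta\lambda/4$. Let $\nu=\mu-m$, where $\mu$ is a probability measure and $m$ is a signed measure of total variation at most $C$. Assume that:*

- *$|\mathcal K\nu(p)|\le\varepsilon\le1$ for $|p-p_0|\le2\Omega/\lambda$;*
- *the image of $k(p_0,\cdot)m$ under $\ell$ has a density bounded in modulus by $b$.*

*Then, for every interval $I$ such that $\ell(I)$ has length at most $1$,*
$$\Big|\int_Ik(p_0,q)\,\nu(dq)\Big|\le\frac{2\pi b}\Omega+C\lambda^2e^{C\Omega^2/\lambda}\varepsilon^{1/3}.$$

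*Proof.* The function $G(\tau)=\int k(p_0,q)e^{\tau(\ell(q)-\ell(p_0))}\nu(dq)$ is analytic on the disc $|\tau|\le2\Omega$. For real $\tau$ and $p=p_0+\tau/\lambda$,
$$G(\tau)=\frac{k(p_0,p_0)}{k(p,p_0)}\,\mathcal K\nu(p).$$
By Lemma 1(c), the ratio is at most $Ce^{C\Omega^2/\lambda}$. So $|G|\le C\varepsilon e^{C\Omega^2/\lambda}$ on the real diameter. The same identity for $|\nu|$ gives $|G|\le C\lambda e^{C\Omega^2/\lambda}$ on the whole disc.

In each half-disc, the harmonic measure of the diameter at $iv$, $|v|\le\Omega$, is at least $1-\frac4\pi\arctan\frac12>\frac13$. The two-constants theorem gives $|G(iv)|\le C\lambda e^{C\Omega^2/\lambda}\varepsilon^{1/3}$.

Take $S^\pm$ from (F3) for the interval $\ell(I)$. Fourier inversion bounds $|\int S^\pm(\ell(q))k(p_0,q)\,\nu(dq)|$ by the second term in the claim. Since $\mu\ge0$, the integral of $k(p_0,\cdot)$ over $I$ against $\mu$ lies between the integrals weighted by $S^-$ and $S^+$. Against $m$, replacing $S^\pm$ by the indicator costs at most $2\pi b/\Omega$. ∎

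## Appendix B: Proof of Proposition 1

(i) By Fatou's lemma, $J_\lambda(\mu)$ is lower semicontinuous in $(\lambda,\mu)$, so a minimizer exists. The point mass at $1/2$ has value $\lambda I(X;Y)<\infty$, so every minimizer charges $(0,1)$. Near any measure that charges $(0,1)$, the inner integral in (5) is bounded below uniformly in $U$. Thus $J_\lambda(\mu)$ and $r_\lambda(\mu)$ are jointly continuous there, by dominated convergence.

Differentiating from a minimizer towards a point mass gives $\Psi\le1$. Since $\int\Psi\,d\mu_\lambda=1$, (8) follows. The function $\Psi$ is analytic on $(0,1)$ and tends to $0$ at both ends, so $\{\Psi=1\}$ is finite.

By strict convexity of $-\ln$, all minimizers have the same $Z$. The functions $p\mapsto e^{\lambda p\ell(q)}$ for distinct $q$ are linearly independent, so the minimizer is unique. Uniqueness gives symmetry. With compactness and the continuity properties above, it also gives continuity in $\lambda$.

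(ii) By Lemma 1(a), $\mathcal Kw\to w$ uniformly. For fixed $\varepsilon>0$ and large $\lambda$, the density $\mu=(1-\varepsilon)w+\varepsilon$ therefore satisfies $\mathcal K\mu\ge(1-\varepsilon)w$. Hence $\Phi_\lambda(\mu_\lambda)\le-\ln(1-\varepsilon)$. Now apply Lemma 2.

(iii) The function $r_\lambda(\mu_\lambda)$ is continuous, is at most $\lambda I(X;Y)$, and tends to infinity. So it takes every positive value. When it equals $R$, comparing (6) with (7) shows that $T_{\mu_\lambda}$ is optimal with equality in (6). It also shows that $P_V$ minimizes $J_\lambda$ for every optimal $T$. ∎

## Appendix C: Proof of Proposition 2

Let $A$ be the largest value of $|\ell|$ on the support. By symmetry, the smallest atom $q_1$ has $\ell(q_1)=-A$. Consider the probability densities
$$\pi_q(p)=\frac{k(p,q)w(p)}{Z(p)\Psi(q)}.$$
The logarithmic derivative of $\pi_q/w$ is at most $\lambda(|\ell(q)|+A)$ in modulus. By (2), $w$ increases where $\ell(p)<-6\beta^2$, and so on $(0,1/\lambda]$.

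Let $B\ge\max\{1,|\ell(q)|+A\}$ and $u=1/(2\lambda B)$. Then $\pi_q(p+u)\ge e^{-1/2}\pi_q(p)$ for $p\le u$. Consequently
$$\pi_q\big([1/(2\lambda B),1]\big)\ge1/3.\tag{11}$$

The equation $\Psi'(q_1)=0$ says that $\pi_{q_1}$ has mean $q_1$. If $A\ge1$, then (11) with $B=2A$ gives $e^{-A}\ge q_1\ge1/(12\lambda A)$. Hence $A\le\frac32\ln\lambda$.

Next define $q',q''$ by $\ell(q')=-\frac32\ln\lambda$ and $\ell(q'')=-2\ln\lambda$. By (8), and by (11) with $B=3\ln\lambda$,
$$\Psi(q'')=\Psi(q')\Big(\frac{1+\lambda^{-3/2}}{1+\lambda^{-2}}\Big)^{\lambda}\int\lambda^{-\lambda p/2}\pi_{q'}(p)\,dp\le(1+o(1))\Big(\frac23+\frac{e^{-1/12}}3\Big)\le1-c.$$

In the variable $z=e^{\ell(q)/2}$ we have $(1+z^2)^\lambda\Psi=\int z^{2\lambda p}g(p)\,dp$ for a function $g\ge0$. Define, for $\operatorname{Re}z>0$,
$$f(z)=(1+z)^{-2\lambda}\Big[(1+z^2)^\lambda-\int_0^1z^{2\lambda p}g(p)\,dp\Big].$$
By (8) and $1+|z|^2\le|1+z|^2$, this analytic function satisfies $|f|\le2$. The bound on $\Psi(q'')$ gives $f(1/\lambda)\ge c$. Each atom $q_j$ gives a zero $z_j=\sqrt{q_j/(1-q_j)}>1/\lambda$. Dividing by the Blaschke factors of the half-plane, we obtain
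$$c\le f(1/\lambda)\le2\prod_j\frac{z_j-1/\lambda}{z_j+1/\lambda}\le2\exp\Big(-\frac2\lambda\sum_j\frac1{z_j}\Big).$$
Thus $\sum_j1/z_j\le C\lambda$. Each atom in $(0,x]$ contributes at least $(2x)^{-1/2}$ to this sum. The bound on the whole support follows by symmetry. ∎

## Appendix D: Proof of Proposition 3

Put $t=\lambda\beta^2$. All estimates are uniform in $t\in[t_1,t_2]$.

**Step 1: an inverse Laplace transform.** Let $W(p)=w(p)/\big(\lambda\binom\lambda{\lambda p}\big)$, which is analytic for $0<\operatorname{Re}p<1$. By Stirling's formula, uniformly for $\frac14\le\operatorname{Re}p\le\frac34$,
$$W(p)=\frac{1+O(1/\lambda)}{4\sqrt t\,p(1-p)}\,e^{\lambda\varphi(p)},\qquad\varphi(p)=p\ln p+(1-p)\ln(1-p)-\frac{\ell(p)^2}{8t}.$$
We have $\varphi'(p)=\ell(p)\big(1-\frac1{4tp(1-p)}\big)$. Hence $\varphi''(\frac12)=4(1-1/t)>0$, and for $y>0$,
$$\operatorname{Im}\varphi'(\tfrac12+iy)=2\arctan(2y)\Big(1-\frac1{t(1+4y^2)}\Big)>0.$$
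Also $\varphi'(\sigma+iy)\to i\pi$ as $y\to\infty$, uniformly in $\sigma$.

By compactness there is a fixed $\delta\in(0,\frac14)$ such that, for $|\sigma-\frac12|\le\delta$ and $y>0$, we have $\varphi''(\sigma)\ge c$ and $\operatorname{Im}\varphi'(\sigma+iy)\ge c\min\{y,1\}$. Integrating in $y$ gives
$$\operatorname{Re}\varphi(\sigma+iy)\le\varphi(\sigma)-c\min\{y^2,|y|\}.$$
The real function
$$v(\xi)=\frac\lambda{2\pi}\int_{\mathbb R}W(\sigma+iy)e^{-\lambda(\sigma+iy)\xi}\,dy$$
is therefore independent of $\sigma$ in this range. It satisfies
$$|v(\xi)|\le C\sqrt\lambda\,W(\sigma)e^{-\lambda\sigma\xi}\quad\text{for all }\xi,\tag{12}$$
$$v(\xi)\ge c\sqrt\lambda\,W(\sigma)e^{-\lambda\sigma\xi}\quad\text{for }|\xi-\varphi'(\sigma)|\le\lambda^{-1/2}.\tag{13}$$
To see (13), substitute $y=s/\sqrt\lambda$. By dominated convergence,
$$\frac{v(\xi)e^{\lambda\sigma\xi}}{\sqrt\lambda\,W(\sigma)}=\frac1{2\pi}\int e^{-\varphi''(\sigma)s^2/2-is\sqrt\lambda(\xi-\varphi'(\sigma))}\,ds+o(1),$$
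and the Gaussian integral is bounded below. Finally, Fourier inversion gives $\int v(\xi)e^{\lambda p\xi}d\xi=W(p)$ for $|p-\frac12|<\delta$.

**Step 2: a competitor.** Let $\xi_0=\varphi'(\frac12+\delta)$. By (13), $v>0$ on $[-\xi_0,\xi_0]$. Let $m$ be the positive measure whose image under $\ell$ has density $(1+e^\xi)^\lambda v(\xi)$ on this interval. The image of $k(p,\cdot)m$ then has density
$$\frac{w(p)}{W(p)}\,e^{\lambda p\xi}v(\xi),\qquad|\xi|\le\xi_0.\tag{14}$$

Let $S=\{p:|p-\frac12|\le\delta/2\}$. For $p\in S$, apply (12) with $\sigma=\frac12+\delta$:
$$\frac1{W(p)}\int_{\xi_0}^\infty|v(\xi)|e^{\lambda p\xi}d\xi\le Ce^{-\lambda[\varphi(p)-\varphi(\sigma)-(p-\sigma)\varphi'(\sigma)]}\le e^{-c\lambda}.$$
The other tail is symmetric. Hence $\mathcal Km=w\,(1+O(e^{-c\lambda}))$ on $S$.

Since $\xi_0<\ell(\frac12+\delta)$, the measure $m$ is supported in $|q-\frac12|\le\delta$. Taking $\sigma=q$ in (12) shows that $m(dq)\le Cw(q)\,dq$. The mass of $w$ outside any fixed neighborhood of $\frac12$ is at most $e^{-c\lambda}$. By Lemma 1(b) and (e), the total mass of $m$ is therefore
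$$\int_S\mathcal Km+O(e^{-c\lambda})=1+O(e^{-c\lambda}).$$
Outside $S$ we have $\mathcal Km\ge e^{-C\lambda}$ and $w\le C\sqrt\lambda$. Using the normalized $m$ as a competitor gives $\Phi_\lambda(\mu_\lambda)\le e^{-c\lambda}$.

**Step 3: the gaps.** Pinsker's inequality gives $\|Z-w\|_1\le e^{-c\lambda}$. By Lemma 1(d) and Cauchy's estimate, the derivative of $\mathcal K(\mu_\lambda-m)$ is $O(\lambda^{3/2})$ on $S$. Hence $|\mathcal K(\mu_\lambda-m)|\le e^{-c_1\lambda}$ on $S$, for some fixed $c_1>0$.

Fix $\delta_1\in(0,\delta/4]$ so small that $w(p_0)\ge e^{-c_1\lambda/8}$ whenever $|p_0-\frac12|\le\delta_1$. Apply Lemma 3 at such a $p_0$, with $\Omega=\gamma\lambda$ and $\gamma$ a small constant. By (12) and (14), we may take $b=C\sqrt\lambda\,w(p_0)$.

For a constant $A$, let $\ell(I)=[\varphi'(p_0),\varphi'(p_0)+A/\lambda]$. By (13) and (14),
$$\int_Ik(p_0,q)\,\mu_\lambda(dq)\ge\Big(cA-\frac C\gamma\Big)\frac{w(p_0)}{\sqrt\lambda}-C\lambda^2e^{-c_1\lambda/4}.$$
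This is positive when $A$ is a large constant, so $I$ contains an atom. As $p_0$ varies, $\varphi'(p_0)$ covers an interval of length at least $c$. Hence there are at least $c\lambda$ atoms. ∎

## Appendix E: Proof of Proposition 4

Write $\mu=\mu_\lambda$ and $n=\lceil\lambda^{1/3}\rceil$. We call a quantity *negligible* if it is $O(e^{-cn})$. Multiplication by powers of $\lambda$ preserves this property.

**Step 1: $c\le Z\le C$ on every fixed compact subinterval of $(0,1)$.** Let $u=\lambda^{-1/2}$, and let $q$ be an atom in a slightly larger subinterval. By (8) and Lemma 1(e),
$$\int_{|p-q|<u}k(p,q)\frac{w(p)}{Z(p)}\,dp\ge1-2e^{-2}.$$
On this range, $Z\ge c\sqrt\lambda\,\mu([q-u,q+u])$. Hence $\mu([q-u,q+u])\le Cu$.

Summing the Gaussian bound of Lemma 1(c) now gives $Z\le C$. Lemma 1(d) and Cauchy's estimate give $|Z'|\le C\sqrt\lambda$. Therefore
$$1\ge\Psi(p)\ge c\int_0^1\frac{ds}{Z(p)+Cs},$$
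which forces $Z(p)\ge c$.

**Step 2: approximate inversion.** We construct a polynomial $m$, with $|m|\le C$ on $[0,1]$, such that
$$|\mathcal Km-w|\le Ce^{-cn}\quad\text{and}\quad|m-w|\le C\lambda^{-1/6}\quad\text{on }B_{\delta/2}.\tag{15}$$

By (F2), some polynomial of degree $n$ approximates $w$ on $B_{\delta/8}$ with negligible error and is at most $e^{Cn}$ in modulus on $[0,1]$. Multiply it by the polynomial $\mathbb P(\mathrm{Bin}(An,q)/(An)\in B_{\delta/4})$, where $A$ is a large fixed integer. By Hoeffding's inequality, the product $\tilde w$ is bounded by $C$ on $[0,1]$, and $\tilde w-w$ is negligible on $B_{\delta/2}$. Its degree is $O(n)$.

The moment $\mathbb EQ_p^j$ is a polynomial of degree $j$ in $p$. So $\mathcal K$ preserves the polynomials of degree at most $j$. Put $\theta(q)=2\arcsin\sqrt q$. Then
$$|\theta(q)-\theta(p)|\le C\min\Big\{\frac{|q-p|}{\sqrt{p(1-p)}},\ \sqrt{|q-p|}\Big\},$$
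and Lemma 1(a) gives $\mathbb E|\theta(Q_p)-\theta(p)|\le C\lambda^{-1/2}$ for all $p$.

By (F1), a polynomial $P$ of degree at most $j$, with $j\ge1$, therefore satisfies $\|\mathcal KP-P\|_\infty\le Cj\lambda^{-1/2}\|P\|_\infty$ on $[0,1]$. For $j=O(n)$ this factor is $O(\lambda^{-1/6})$. The Neumann series defines $m=\mathcal K^{-1}\tilde w$, and (15) follows.

**Step 3: testing the optimality condition.** Fix $p_0\in B_\delta$. The estimates below are uniform in $p_0$. Put
$$\nu=\mu-m,\qquad\chi(q)=e^{-nd(p_0\|q)},\qquad S_i=\{p:|p-p_0|\le i\delta/4\}\quad(i=1,2).$$
The weight $\chi$ is negligible outside $S_1$, and $m>0$ on $S_2$. By (8),
$$\int\chi(1-\Psi)\,d\nu=-\int\chi(1-\Psi)m\,dq\le Ce^{-cn}.$$
For $q\in S_1$, Lemma 1(b) and (e) give
$$1-\Psi(q)=\int_{S_2}k(p,q)\frac{Z(p)-w(p)}{Z(p)}\,dp+O(e^{-c\lambda}).\tag{16}$$
For $q\notin S_1$, both $1-\Psi(q)$ and this integral are bounded, and $\chi(q)$ is negligible. Using (15), we conclude that
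$$\int_{S_2}\frac{\mathcal K\nu\cdot\mathcal K(\chi\nu)}{Z}\,dp\le Ce^{-cn}.\tag{17}$$

**Step 4: both factors in (17) come from one function.** Let $f(p)$ be the integral against $\nu$ of the density
$$\mathrm{Beta}\big(\lambda p+np_0+1,\ \lambda(1-p)+n(1-p_0)+1\big).$$
This density is proportional to $k(p,\cdot)\chi$. Hence
$$\mathcal K(\chi\nu)=(\mathcal K\chi)\,f.$$
Multiplying $k(p,q)$ by the binomial expansion of $(q+(1-q))^n$ gives
$$(1+1/\lambda)\,\mathcal K\nu(p)=\sum_{j=0}^n\omega_j(p)\,f\Big(p+\frac{j-np_0}\lambda\Big),\qquad\omega_j\ge0,\quad\sum_j\omega_j=1.$$
With $\rho=n/\lambda$, it follows that
$$|(1+1/\lambda)\mathcal K\nu(p)-f(p)|^2\le2\rho\int_{p-\rho}^{p+\rho}f'^2.$$

On a fixed neighborhood of $S_2$ we have $|\chi'/\chi|\le Cn=o(\sqrt\lambda)$. So Lemma 1(c) gives $c\chi\le\mathcal K\chi\le C\chi$ on $S_2$. Lemma 1(b) and (d), with $\lambda+n$ in place of $\lambda$, give
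$$|f(p+iy)|\le C\lambda e^{C\lambda y^2}\tag{18}$$
on that neighborhood. In particular, $f$ and $f'$ are bounded by powers of $\lambda$.

Insert these facts in (17), and use Step 1 and $2ab\le a^2+b^2$. This yields
$$\int_{S_2}\chi f^2\le C\rho^2\int_{S_2}\chi f'^2+Ce^{-cn}.$$
Here we used that $\chi$ changes by a bounded factor over a distance $\rho$, and is negligible near the ends of $S_2$.

Put $g=\sqrt\chi\,f$. Then $\chi f'^2\le2g'^2+Cn^2g^2$, and the last term can be absorbed because $\rho n\to0$. Rescale $S_2$ to $x\in[-1,1]$. Since $g'$ is negligible for $|x|\ge\frac12$,
$$\int_{-1}^1g^2\,dx\le C_1\rho^2\int_{-1}^1(1-x^2)g'^2\,dx+Ce^{-cn}.\tag{19}$$

**Step 5: $g$ is negligible.** Let $j=\lfloor\gamma/\rho\rfloor$, where the constant $\gamma$ is so small that $C_1\rho^2j(j+1)\le\frac12$. We have $|\chi(p+iy)|\le e^{Cny^2}$ near $S_2$. With (18), this bounds $g$ by $C\lambda e^{C_2\lambda y^2}$ on the ellipse of (F2), for small $y$.

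Take $y=j/(2C_2\lambda)$, and let $P$ be the Chebyshev partial sum of $g$ of degree $j$. On $[-1,1]$,
$$|g-P|+|g'-P'|\le\lambda^Ce^{-j^2/(4C_2\lambda)}.$$
This is negligible, because $j^2/\lambda\ge cn$. Expansion in Legendre polynomials gives $\int(1-x^2)P'^2\le j(j+1)\int P^2$. Thus (19) becomes $\int g^2\le\frac12\int g^2+Ce^{-cn}$.

Since $|g'|\le\lambda^C$, the function $g$ is uniformly negligible. Within distance $\rho$ of $p_0$ we have $\chi\ge c$, so $f$ is negligible there. Hence $\mathcal K\nu(p_0)$ is negligible, and so is $Z(p_0)-w(p_0)$.

This proves the first claim of (i) for every $\delta$. Applying it with $\delta/2$ in (16) proves the second.

**Step 6: the discrepancy.** Let $I$ be as in (ii), and take $p_0\in I$. By (i) and (15), $\mathcal K\nu$ is negligible on $B_{\delta/2}$. Apply Lemma 3 with $b=C\sqrt\lambda$ and with $\Omega$ a small constant multiple of $\lambda^{2/3}$. For every subinterval $I'\subset I$,
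$$\Big|\int_{I'}k(p_0,q)\,\nu(dq)\Big|\le C\lambda^{-1/6}.$$
On $I$, the function $1/k(p_0,\cdot)$ is at most $C\lambda^{-1/2}$ and is monotone on each side of $p_0$. Integration by parts gives $|\nu(I)|\le C\lambda^{-2/3}$. Finally, $\int_I|m-w|\le C\lambda^{-2/3}$ by (15). ∎

## Appendix F: Proof of Proposition 5

Take $\lambda$ as in Proposition 1(iii). Then $\lambda\sim e^{2R}/N_\beta$ and $\Lambda\sim L^2/\lambda$. Condition (10) reads $\ln^2\lambda\ll\Lambda\ll\lambda^{1/3}$.

Let $T$ be feasible with at most $L$ values. Put $\varepsilon=I^\star(R)-I(Y;T)$ and $\nu=\mu_\lambda-P_V$.

**Step 1: a small loss makes the moments of $\nu$ small.** By (6) and Proposition 1(iii), $J_\lambda(P_V)-J_\lambda(\mu_\lambda)\le\lambda\varepsilon$. Now use (9), together with $F(u)\ge(u-1)^2/(2\max\{1,u\}^2)$ and $k\le\lambda$. Since $w\ge e^{-C\ln^2\lambda}$ on $B_{1/\lambda}$,
$$\int_{B_{1/\lambda}}(\mathcal K\nu)^2\,dp\le\varepsilon e^{C\ln^2\lambda}.\tag{20}$$

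Let $n=\lfloor\lambda\rfloor-3$ and $b_j(q)=\binom njq^j(1-q)^{n-j}$. For $a\in[1,2]$, put $\varpi(q)=q^a(1-q)^{\lambda-n-a}$. The function $k((j+a)/\lambda,\cdot)$ is a multiple of $b_j\varpi$. The factor is at least $1$, because $\binom{x+y}x$ increases in both $x$ and $y$. Averaging over $a$ in (20) gives an $a$ such that
$$\sum_{j=0}^n\Big(\int b_j\varpi\,d\nu\Big)^2\le\varepsilon e^{C\ln^2\lambda}.$$

We next use the spectrum of the binomial kernel, which also underlies the support bound of [20]. The operator $\mathcal Mf=(n+1)\sum_jb_j\int_0^1b_jf$ has the shifted Legendre polynomial of degree $i\le n$ as an eigenfunction, with eigenvalue $\prod_{l=1}^i\frac{n+1-l}{n+1+l}$ [21].

Let $P$ have degree at most $M$, where $1\ll M\ll\lambda$. Then $P=\sum_jc_jb_j$ with $c_j=(n+1)\int b_j\mathcal M^{-1}P$, and
$$\sum_jc_j^2=(n+1)\int_0^1P\,\mathcal M^{-1}P\le(n+1)\|P\|_\infty^2\,e^{(1+o(1))M^2/\lambda}.$$
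By the Cauchy–Schwarz inequality,
$$\Big(\int P\varpi\,d\nu\Big)^2\le\varepsilon\|P\|_\infty^2\exp\big(C\ln^2\lambda+(1+o(1))M^2/\lambda\big).\tag{21}$$

**Step 2: a separating polynomial.** Write $q=(1-\cos\theta)/2$ and fix a small $\delta$. Some open interval $(\theta_0-g,\theta_0+g)\subset[\delta,\pi-\delta]$, with $2g=(\pi-2\delta)/(L+1)$, contains no atom of $P_V$. Let
$$M=\lceil(1+\delta)\pi/g\rceil=(2+O(\delta))L,$$
and define
$$A(x)=\frac{\cos^2(Mx/2)}{M^2(\cos x-\cos(\pi/M))^2},\qquad t(x)=(\cos x-\cos g)A(x).$$
The function $A$ is a nonnegative trigonometric polynomial of degree $M-2$, and $A\ge cM^2$ for $|x|\le1/M$. On $[-\pi,\pi]$ we have $|t(x)|\le C/(1+M^2x^2)$, and $t(x)\le0$ when $|x|\ge g$.

The polynomial $(\cos x-\cos(\pi/M))A(x)$ has degree $M-1$ and vanishes at the $M$ equally spaced points $(2j+1)\pi/M$. Its mean is therefore zero, and
$$\int_{-\pi}^\pi t=(\cos(\pi/M)-\cos g)\int_{-\pi}^\pi A\ge c/M.$$

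Set $P(q)=t(\theta-\theta_0)+t(\theta+\theta_0)$. This is a polynomial in $q$ of degree less than $M$, with $\|P\|_\infty\le C$. Its second term is nonpositive and $O(M^{-2})$. Hence $\int P\varpi\,dP_V\le0$.

The weight $\varpi w\,dq/d\theta$ is Lipschitz in $\theta$ and is at least $c$ at $\theta_0$. So
$$\int P\varpi w\,dq\ge c/M-O(M^{-2}\ln M).$$

It remains to replace $w$ by $\mu_\lambda$. The region $|\theta-\theta_0|>\delta/2$ contributes $O(M^{-2})$. Cut the rest into $q$-intervals of length $\lambda^{-1/2}$, the last possibly shorter. Since $M\gg\sqrt\lambda$, the suprema of $|P\varpi|$ on these intervals have a bounded sum. By the $L^1$ form of (F1), so do the total variations. Proposition 4(ii) and integration by parts bound the error by $C\lambda^{-2/3}=o(1/M)$.

Thus $\int P\varpi\,d\nu\ge c/M$. By (21), $\varepsilon\ge\exp(-(4+O(\delta)+o(1))\Lambda)$, uniformly in $T$. Since $\delta$ is arbitrary, the claim follows. ∎

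## Appendix G: Proof of Proposition 6

Fix a small $\eta>0$ and put
$$\delta=\eta^4/32,\qquad\lambda_0=e^{2R}/N_\beta,\qquad q_1=(\eta L/\lambda_0)^2.$$
Then $\Lambda=L^2/\lambda_0$ and $q_1\to0$. Let $\lambda$ range over $[(1-\eta)\lambda_0,(1+\eta)\lambda_0]$.

**Step 1: the construction.** The $n$-point Gauss rule of a positive measure on a compact interval is the unique positive measure with at most $n$ atoms and the same moments up to degree $2n-1$. It is supported in the same interval. By uniqueness and compactness, it depends continuously on the original measure.

Use a continuous partition of unity, independent of $\lambda$, to split $\mu_\lambda$ into five parts.

- Keep the *outer* parts, supported in $[0,2q_1]$ and $[1-2q_1,1]$. By Proposition 2 they have $O(\eta L)$ atoms, with a constant independent of $\eta$.
- Replace the *edge* parts, supported in $[q_1,2\delta]$ and $[1-2\delta,1-q_1]$, by Gauss rules with $n_1=\lceil\eta L\rceil$ points.
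- Replace the *middle* part, supported in $B_\delta$, by a Gauss rule with $n_2=\lfloor(1-C_0\eta)L\rfloor$ points.

For a suitable $C_0$ independent of $\eta$, the resulting probability measure $\tilde\mu_\lambda$ has at most $L$ atoms. It is continuous in $\lambda$.

**Step 2: the quadrature errors.** The functions $k(p,\cdot)/\lambda$ and $\Psi$ extend analytically to the plane cut along $(-\infty,0]$ and $[1,\infty)$. By Lemma 1(b) and (8), applied at the point $|q|/(|q|+|1-q|)$, both are bounded in modulus by $(|q|+|1-q|)^\lambda$.

On the ellipse of (F2) for $[\alpha,\alpha']\subset(0,1)$, the triangle inequality gives
$$|q|+|1-q|\le1+(\alpha'-\alpha)(\cosh y-1).$$
The ellipse avoids the cuts if $(\alpha'-\alpha)(\cosh y-1)/2<\min\{\alpha,1-\alpha'\}$. In that case, for $y\le1$, the $n$-point rule integrates either function with error at most
$$\frac Cy\exp\big(\lambda(\alpha'-\alpha)(\cosh y-1)-2ny\big).$$

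For the middle part, take $y=2n_2/\lambda\to0$. The error is at most $e^{-(2-O(\eta))\Lambda}$.

For the edge parts, take $y=4L/(\eta\lambda_0)\to0$. The ellipse avoids the cuts because $\delta y^2=q_1/2$. The exponent is at most $((1+\eta)\eta^2-8)\Lambda$, so the error is at most $e^{-5\Lambda}$.

**Step 3: the Lagrangian loss.** We first show that $Z\ge e^{-C\ln^2\lambda}$ on $[0,1]$. For $q\in B_{2/\lambda}$ and $|p-q|\le1/\lambda$, we have $k(p,q)\ge c$ and $w(p)\ge e^{-C\ln^2\lambda}$. Since $\Psi(q)\le1$, the claimed bound holds at some such $p$. Proposition 2 gives $|(\ln Z)'|\le C\lambda\ln\lambda$, which extends the bound to all $p$.

By Step 2 and $\ln^2\lambda\ll\Lambda$, we now have $|\mathcal K\tilde\mu_\lambda/Z-1|\le e^{-(2-O(\eta))\Lambda}$. So the first term of (9) is at most $e^{-(4-O(\eta))\Lambda}$.

For the second term, recall that $1-\Psi$ vanishes on the support of $\mu_\lambda$. The outer parts contribute zero, and the edge parts contribute at most $2e^{-5\Lambda}$. By Proposition 4(i), the middle part contributes at most $e^{-c\lambda^{1/3}}\le e^{-5\Lambda}$. Hence
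$$J_\lambda(\tilde\mu_\lambda)-J_\lambda(\mu_\lambda)\le e^{-(4-O(\eta))\Lambda}.\tag{22}$$

**Step 4: meeting the rate constraint.** By (22) and Proposition 1(ii), $\Phi_\lambda(\tilde\mu_\lambda)\to0$. Lemma 2 gives
$$r_\lambda(\tilde\mu_\lambda)=R+\tfrac12\ln(\lambda/\lambda_0)+o(1).$$
The left side is continuous in $\lambda$, so it equals $R$ at some $\lambda$ in our range. For this $\lambda$, the encoder $T_{\tilde\mu_\lambda}$ is feasible and has at most $L$ values. By (6), (7) and (22),
$$I^\star(R)-I^\star_L(R)\le\frac{J_\lambda(\tilde\mu_\lambda)-J_\lambda(\mu_\lambda)}\lambda\le e^{-(4-O(\eta))\Lambda}.$$
Since $\eta$ is arbitrary, the claim follows. ∎
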